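# Near-Optimal Cheeger Cuts Cost More Than the Second Eigenvector

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation methods minimize an exact relaxation of the Cheeger cut problem by sweeping repeatedly over the edges of a graph. We ask whether, on a graph with two clear clusters, they can reach a near-optimal cut about as quickly as one finds the second eigenvector. At high accuracy they cannot. On graphs with an even number $n$ of vertices and a constant relative spectral gap above the second eigenvalue, $O(\log(n/\epsilon))$ sweeps give the eigenvector to accuracy $\epsilon$. Yet for $n^{-1/2}\le\epsilon\le\epsilon_0$, with $\epsilon_0$ a small constant, every randomized algorithm whose sweeps use $b$-bit numbers needs $\Omega(1/(b\epsilon^2))$ sweeps in the worst case to find a cut within a factor $1+\epsilon$ of optimal. The bound is unconditional and allows unlimited computation between sweeps. In that model it is tight up to logarithmic factors. It follows from an $\Omega(n/\epsilon^2)$ lower bound on two-party communication with any number of rounds.

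## 1. Introduction

Let $W$ be a symmetric nonnegative matrix of similarities on a set $V$ of $n$ points. A standard measure of how well a set $S$ splits the points in two is its Cheeger cut value

$$\mathcal C(S)=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)},\qquad \mathrm{Cut}(S)=\sum_{u\in S,\,v\notin S}W_{uv}.$$

Write $\mathcal C_*$ for its minimum, $d_{\max}$ for the largest weighted degree, and $0=\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of the Laplacian $L$. Cheeger's inequality

$$\frac{\mathcal C_*^2}{2d_{\max}}\le\lambda_2\le2\mathcal C_* \tag{1}$$

justifies thresholding the second eigenvector, at the price of a quadratic loss. The loss shrinks if one instead minimizes

$$\mathcal H_p(f)=\frac{\sum_{\{u,v\}}W_{uv}|f(u)-f(v)|^p}{\min_{c}\|f-c\|_p^p}$$

for $p$ near $1$ (Bühler & Hein, 2009). In (Szlam & Bresson, 2010) it was shown that the total variation ratio $\mathcal H_1$ has a binary minimizer and minimum exactly $\mathcal C_*$, and a split Bregman iteration was proposed for minimizing it. Later schemes come with guarantees of convergence to critical points (Hein & Bühler, 2010; Bresson et al., 2012).

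Szlam and Bresson end with two expectations. One is that data with a good cut should permit strong convergence theorems. The other is that a good cut should cost little more than the second eigenvector.

In this work we determine how far these expectations can hold when cost is counted in sweeps over the edges, the basic operation of their algorithm. We consider graphs on which $\lambda_3$ is comparable to $d_{\max}$ and exceeds $\mathcal C_*$ by any prescribed constant factor. For even $n$, integer weights at most $n$, numbers of $\mathrm{polylog}(n)$ bits, and $n^{-1/2}\le\epsilon\le\epsilon_0$, the worst-case costs are as follows. The tilde hides powers of $\log n$.

| Task | Edge sweeps |
|---|---|
| Second eigenvector, to accuracy $\epsilon$ | $O(\log n)$ |
| A set with $\mathcal C(S)\le(1+\epsilon)\mathcal C_*$ | $\tilde\Theta(\epsilon^{-2})$ |
| A function with $\mathcal H_1(f)\le(1+\epsilon)\mathcal C_*$ | $\tilde\Theta(\epsilon^{-2})$ |

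We obtain the lower bounds by dividing the edges between two players and proving that they must exchange $\Omega(n/\epsilon^2)$ bits. Up to a logarithm, no conversation is then better than sending a cut sparsifier and searching it exhaustively.

Bounds of this order are known for sketches that preserve all cuts (Andoni et al., 2016). For the task of finding one near-maximum cut, single-pass streaming bounds were obtained from one-way communication in (Liu et al., 2026). Such bounds do not limit an iterative method, which chooses each step after seeing the previous ones. Interactive lower bounds are known for exact weighted maximum cut (Bachrach et al., 2019), and for statistical and planted problems (Braverman et al., 2016; Rashtchian et al., 2021). We know of no earlier bound of order $n/\epsilon^2$ for finding a balanced cut with unrestricted interaction. Hardness results, such as the constant-factor NP-hardness of sparsest cut reported in (OpenAI, 2026), are incomparable with ours. They exclude polynomial time under a complexity assumption, whereas we count accesses to the graph and assume nothing.

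The proof adapts three ideas from elsewhere. We study a random graph through its planted version, as in (Achlioptas & Coja-Oghlan, 2008). We use many nearly orthogonal configurations to strengthen the concentration of a partition function, as in (Subag, 2018). Finally, we stop a computation when the hidden object first becomes too likely, as in (Raz, 2017).

## 2. Edge sweeps and the second eigenvector

In this section we describe the model and give the upper bounds. All graphs have integer weights between $0$ and $n$. Logarithms are natural unless marked otherwise.

An algorithm knows $V$ but not $W$. Fix a precision $b\ge\log_2 n$. In one **edge sweep**, the algorithm chooses for each ordered pair $(u,v)$ a function $\psi_{uv}$ with integer values in $[-2^b,2^b]$. It then receives the vector

$$y(u)=\sum_{v\ne u}\psi_{uv}(W_{uv}),\qquad u\in V.$$

The functions may depend in any way on earlier answers and on random bits, and all other computation is free. The integers stand for fixed-point numbers at any scale the algorithm likes. Some bound on precision is necessary, since otherwise one sweep could encode all of $W$.

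A product with $L$, or the gradient of the numerator of $\mathcal H_p$, takes one sweep. Variables stored on edges are also covered, provided each is updated from its own value, its own weight and vertex data. Such a variable is always a function of $W_{uv}$ that the algorithm knows. In particular, one inner iteration of Algorithm 3.1 of (Szlam & Bresson, 2010), run in $b$-bit arithmetic with $N_{cg}$ conjugate gradient steps, takes $N_{cg}+O(1)$ sweeps. Its shrinkage, unshrinkage and median steps are free.

We will use the standard fact that there is a constant $d_0$ such that on every $m\ge2$ vertices some multigraph has degrees at most $d_0$ and $\lambda_2\ge1$ (see Hoory et al., 2006). We call these multigraphs expanders and put $\kappa=12d_0+4$. For an integer $\Gamma\ge4$, a connected graph is **$\Gamma$-clustered** if

$$\lambda_3\ge\Gamma\,\mathcal C_*\qquad\text{and}\qquad\lambda_3\ge d_{\max}/\kappa .$$

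**Proposition 2.1.** *On a $\Gamma$-clustered graph, a unit second eigenvector can be found with high probability to $\ell^2$ error $\epsilon$ in $O(\log(n/\epsilon))$ sweeps, with $b=O(\log(n/\epsilon))$.*

*Proof.* One sweep gives $d_{\max}$. By (1), $\lambda_2\le\lambda_3/2$. Hence on vectors of mean zero, the positive semidefinite contraction $I-L/(2d_{\max})$ has top eigenvalue at least $1/2$, separated from the next by at least $1/(4\kappa)$. The power method from a random start needs $t=O(\log(n/\epsilon))$ steps. Rounding errors are not amplified, and the wanted component stays above $2^{-t}n^{-O(1)}$, so the stated precision suffices. □

In the two-party problem, the pairs of vertices are divided between Alice and Bob. Each knows the weights of their own pairs, and one of them must output the cut.

**Proposition 2.2.** *Let $1/n\le\epsilon\le1/2$. On any graph, a set with $\mathcal C(S)\le(1+\epsilon)\mathcal C_*$ can be found with high probability in $\epsilon^{-2}\mathrm{polylog}(n)$ sweeps with $b=\mathrm{polylog}(n)$. It can also be found with $O(n\epsilon^{-2}\log n)$ bits of communication.*

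*Proof.* It suffices to learn all cuts within a factor $1\pm\epsilon/3$ and search exhaustively. By Theorem 1 of (Kapralov et al., 2014) and its proof, such an approximation of an unweighted graph can be recovered with high probability from the product of a random matrix with its incidence matrix. The random matrix is independent of the graph, and has $\epsilon^{-2}\mathrm{polylog}(n)$ rows with entries of $\mathrm{polylog}(n)$ bits. Each row of the product is one sweep. Apply this to each binary digit of $W$.

For communication, Alice's graph has a reweighted subgraph with $O(n/\epsilon^2)$ edges that preserves its cuts within $1\pm\epsilon/6$ (Batson et al., 2012). She sends it, with weights rounded down to multiples of $\epsilon/(6n^2)$. □

## 3. A planted problem for two players

In this section we hide a dense set in a random graph shared by Alice and Bob. The set is the essentially unique optimum of their combined graph, but a short conversation cannot locate it. For a graph $Y$, let $e_Y(S)$ be the number of edges inside $S$. From now on, "with high probability" means with probability tending to $1$ as $k\to\infty$, uniformly in the other parameters.

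### 3.1. A graph with many nearly disjoint dense sets

We first build a graph known to both players. Its role is to single out a family of candidates with very small overlaps. Fix $j=10^7$.

**Lemma 3.1.** *There are absolute constants $K,D_0\in\mathbb N$ and $\beta>0$ with the following property. For all large $k$, there are a graph $J$ with degrees at most $D_0$ on a set $U$ of size $Kk$, and a family $\mathcal X$ of $k$-subsets of $U$, such that $h=\log|\mathcal X|\ge k$ and*

$$|X\cap X'|\le k/j\quad\text{for distinct }X,X'\in\mathcal X, \tag{2}$$

$$\sum_{S\subset U,\ |S|=k}e^{\beta e_J(S)}\le e^{\beta e_J(X)+1.1h}\quad\text{for }X\in\mathcal X. \tag{3}$$

*Proof.* Put $\eta=1/(2j)$, $\xi=\eta/100$ and $q=6/\xi^2$. Choose $K$ with $\log K\ge(q+3)/\xi$, and set $H=k\log K$ and $\beta=2(1-\eta)(\log K)/q$.

Draw a uniform $k$-set $X$. Form $J$ by including pairs independently, with probability $q/k$ inside $X$ and $\rho_0$ elsewhere. Here $\rho_0$ is chosen so that the odds inside $X$ are $e^\beta$ times the odds elsewhere. Let $\theta=1-\rho_0+\rho_0e^\beta=(1-\rho_0)/(1-q/k)$, so that $1\le\theta^{\binom k2}\le e^{qk}$. The law of $X$ given $J$ is

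$$\pi(S)=e^{\beta e_J(S)}/Z,\qquad Z=\sum_{|S|=k}e^{\beta e_J(S)}.$$

The density of $J$ with respect to the random graph of edge probability $\rho_0$ is $Z\theta^{-\binom k2}/\binom{Kk}{k}$. Under its own law, a density is below $1/k$ with probability at most $1/k$. Since $\binom{Kk}k\ge e^H$, with high probability

$$Z\ge e^{(1-\xi)H}. \tag{4}$$

By Chernoff's bound, with high probability $\beta e_J(X)\ge(1-\eta-\xi)H$. Also, a fixed $I\subset X$ of size $rk$ has $e_J(I)>(r^2+\xi)qk/2$ with probability at most $e^{-\xi^2qk/6}=e^{-k}$. So with high probability all $2^k$ subsets satisfy $\beta e_J(I)\le((1-\eta)r^2+\xi)H$. Condition on $X$ and on edges inside $X$ with these properties.

Let $Z_r$ be the part of $Z$ coming from sets with $|S\cap X|=rk$. There are at most $2^k\binom{Kk}{(1-r)k}\le e^{2k+(1-r)H}$ such sets. The pairs of $S$ not inside $X$ contribute a factor of expectation at most $\theta^{\binom k2}$. Therefore

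$$\mathbb E Z_r\le e^{(\varphi(r)+\xi)H+(q+2)k},\qquad\varphi(r)=1-r+(1-\eta)r^2.$$

By convexity, $\varphi\le1$ on $[0,1]$ and $\varphi\le1-\eta$ on $[1/j,1]$. As $(q+3)k\le\xi H$, Markov's inequality gives, with high probability,

$$Z\le e^{(1+2\xi)H},\qquad\sum_{r>1/j}Z_r\le e^{(1-\eta+2\xi)H}.$$

Together with (4), this shows that with high probability $X$ is *good*, meaning that

$$\pi(X)\ge e^{-(\eta+3\xi)H},\qquad\pi\{S:|S\cap X|>k/j\}\le e^{-(\eta-3\xi)H}.$$

Since $X$ has law $\pi$ given $J$, with high probability the good sets have $\pi$-measure at least $1/2$.

The degrees of $J$ have bounded second moments, so the expected number of edges touching vertices of degree above $D_0$ is $O(k/D_0)$. For a large constant $D_0$, this number is at most $k/\beta$ with probability at least $1/2$. Fix a $J$ with both properties.

Let $\mathcal X$ be a maximal family of good sets satisfying (2). Every good set meets some member of $\mathcal X$ in more than $k/j$ points. Hence $|\mathcal X|\ge\frac12e^{(\eta-3\xi)H}$, and $h\ge(\eta-4\xi)H\ge k$. Now delete the edges at vertices of degree above $D_0$. This does not increase $Z$, and lowers each $\beta e_J(X)$ by at most $k$. Thus (3) follows from $(\eta+3\xi)H+k\le(\eta+4\xi)H\le1.1h$. □

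Note that $h\le k\log(eK)$, so $h=\Theta(k)$.

### 3.2. Hiding one of the sets

Let $\omega$ be an integer larger than a suitable absolute constant, and define

$$\mu=\frac\beta\omega,\qquad\sigma^2=\frac{3h}{\mu^2},\qquad\rho=\frac{\sigma^2}{\binom k2},\qquad\rho'=\frac{\rho e^\mu}{1-\rho+\rho e^\mu}.$$

Thus $\mu$ may be assumed smaller than any given absolute constant. We also assume $\rho\le1/100$. Then $0.98\mu\rho\le\rho'-\rho\le(e^\mu-1)\rho\le2\mu\rho$.

Divide the pairs of $U$ into classes $P_1,P_2$ so that every $k$-set has at most $0.51\binom k2$ of its pairs in each class. A random division works, by Hoeffding's inequality and a union bound.

Draw $X$ uniformly from $\mathcal X$. Draw a graph $Y$ on $U$ with independent edges, of probability $\rho'$ inside $X$ and $\rho$ elsewhere. Alice receives $Y_1=Y\cap P_1$ and Bob receives $Y_2=Y\cap P_2$. Put

$$w(S)=\omega e_J(S)+e_Y(S).$$

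**Lemma 3.2.** *With high probability, every $k$-set $S$ with $w(S)\ge w(X)-k/(10\mu)$ has $|S\cap X|>k/10$.*

*Proof.* Fix $X$. The variable $\mu e_Y(X)$ has mean at least $\mu\sigma^2+2.94h$ and variance at most $6h$. So with high probability

$$\mu w(X)\ge\beta e_J(X)+\mu\sigma^2+2.9h.$$

If $|S\cap X|\le k/10$, at most one hundredth of the pairs of $S$ lie in $X$. For $\mu\le1/100$ this gives

$$\log\mathbb E e^{\mu e_Y(S)}\le(e^\mu-1)\sigma^2\Big(1+\frac{e^\mu-1}{100}\Big)\le\mu\sigma^2+1.54h.$$

Sum $\mathbb Ee^{\mu w(S)}$ over these $S$ using (3), and apply Markov's inequality. With high probability they all have $\mu w(S)\le\beta e_J(X)+\mu\sigma^2+2.7h$. The gap $0.2h$ exceeds $k/10$. □

### 3.3. What a short conversation reveals

We use two standard inequalities.

* **Sudakov's inequality** (Vershynin, 2018, Section 7.4). A finite set $E\subset\mathbb R^m$ can be covered by at most $\exp\big(C_S(\mathbb E\max_{x\in E}\langle G,x\rangle)^2/r^2\big)$ balls of radius $r$. Here $G$ is a standard Gaussian vector and $C_S\ge1$ is absolute.
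* **Talagrand's inequality** (Talagrand, 1995). Let $Q$ be the law of a random set with independent elements, and let $Q(\mathcal G)\ge1/2$. Outside an event of probability $2e^{-t^2/4}$, the random set $Y$ admits $Y'\in\mathcal G$ with $|Y\setminus Y'|\le t\sqrt{|Y|}$. This is the convex distance inequality with weights uniform on $Y$.

Set

$$\alpha=\frac1{10^6C_S},\qquad N=\frac{\alpha^2\sigma^2}{2000K^2}.$$

Then $N=\Theta(k\omega^2)$, and $2h\le N\le k^2$ when $\omega$ is large. This $N$ will be the communication budget.

For the next three lemmas, fix a player $i$ and let $Y,Y'$ denote subsets of $P_i$. Let $Q_i$ be the law in which each pair of $P_i$ is present independently with probability $\rho$. Given $X$, the player's input has density

$$\ell_X(Y)=e^{\mu e_Y(X)}(1-\rho+\rho e^\mu)^{-m_X}$$

with respect to $Q_i$, where $m_X$ counts the pairs of $P_i$ inside $X$.

For distinct $X_1,\dots,X_j\in\mathcal X$ with indicators $\chi_1,\dots,\chi_j$, define

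$$c_{uv}=\frac1{j(j-1)}\sum_{r\ne s}\chi_r(u)\chi_s(v),\qquad\Psi(Y)=\sum_{\{u,v\}\in Y}c_{uv}.$$

Call $Y$ *typical* if

$$\big||Y|-\rho|P_i|\big|\le\alpha\sigma^2/4 \tag{5}$$

and, for every such $j$-tuple,

$$\mu\,|\Psi(Y)-\mathbb E_{Q_i}\Psi|\le h/100. \tag{6}$$

**Lemma 3.3.** *With high probability, $Y$ is typical, both under $Q_i$ and under each law $\ell_XQ_i$. Under the latter, also $\ell_X(Y)\le e^{0.8h}$ with high probability.*

*Proof.* We have $\rho|P_i|\le2K^2\sigma^2$. Under either law, $|Y|$ has variance at most $4K^2\sigma^2$, and its mean is within $2\mu\sigma^2\le\alpha\sigma^2/8$ of $\rho|P_i|$. Chebyshev's inequality gives (5).

For (6), let $g=\frac1j\sum_r\chi_r$. By (2), $\|g\|_2^2\le2k/j$. Since $c_{uv}\le\frac j{j-1}g(u)g(v)$, we get $\sum_{\{u,v\}}c_{uv}^2\le3k^2/j^2$. All edge probabilities are at most $2\rho$, and $0\le c_{uv}\le1$. So for $|t|\le1$, under either law,

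$$\mathbb Ee^{t(\Psi-\mathbb E\Psi)}\le e^{13t^2\sigma^2/j^2}.$$

Taking $t=\pm400j\mu$ gives

$$\Pr\big(\mu|\Psi-\mathbb E\Psi|>h/200\big)\le2e^{(6.24\cdot10^6-2j)h}.$$

There are at most $e^{jh}$ tuples and $j=10^7$, so the union bound tends to zero. It remains to compare the two means. For $r\ne s$, (2) gives $|X\cap X_r||X\cap X_s|\le k^2/j$. The means of $\mu\Psi$ therefore differ by at most $\mu^2\rho k^2/j\le9h/j<h/200$. This proves (6).

Finally, let $\zeta(s)=\log(1-\rho+\rho e^s)$. Under $\ell_XQ_i$, the variable $\log\ell_X$ has variance at most $6h$ and mean

$$m_X\int_0^\mu s\,\zeta''(s)\,ds\le0.51\,\sigma^2e^\mu\mu^2/2\le0.78h.$$

Chebyshev's inequality finishes the proof. □

The next lemma is the central step. Changing a small constant fraction of the edges can raise any one likelihood enormously. If both graphs are typical, however, it can do so for only a few candidates.

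**Lemma 3.4.** *If $Y,Y'$ are typical and $|Y\triangle Y'|\le\alpha\sigma^2$, then at most $e^{h/20}$ sets $X\in\mathcal X$ satisfy $\ell_X(Y)>e^{h/20}\ell_X(Y')$.*

*Proof.* Let $M$ be $\mu/2$ times the difference of the adjacency matrices of $Y$ and $Y'$. The sets in question are those with $\chi_X^TM\chi_X>h/20$. We have $\|M\|_F^2\le1.5\alpha h$ and

$$\mathbb E\max_{X}\langle G,M\chi_X\rangle\le\sqrt k\,\|M\|_F.$$

By Sudakov's inequality, the vectors $M\chi_X$ are covered by at most $e^{h/40}$ balls of radius $\sqrt k/100$.

Suppose $j$ of the sets in question fall in one ball. For any two of them,

$$\chi_r^TM\chi_s\ge\chi_r^TM\chi_r-\sqrt k\,\|M\chi_r-M\chi_s\|_2>\frac h{20}-\frac k{50}>\frac h{50}.$$

The average of the left side over $r\ne s$ is $\mu(\Psi(Y)-\Psi(Y'))$, which is at most $h/50$ by (6). This is a contradiction. So there are at most $je^{h/40}\le e^{h/20}$ such sets. □

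Let $\bar\ell_X(Y)=\ell_X(Y)$ if $Y$ is typical and $\ell_X(Y)\le e^{0.8h}$, and let $\bar\ell_X(Y)=0$ otherwise. For a nonempty set $R$ of inputs of player $i$, put

$$\Lambda_R(X)=\mathbb E_{Q_i}[\bar\ell_X\mid R].$$

Call $X$ *heavy for $R$* if $\Lambda_R(X)>8e^{h/20}$.

**Lemma 3.5.** *If $Q_i(R)\ge e^{-3N}$, then the sum of $\Lambda_R(X)$ over the heavy $X$ is at most $4e^{0.85h}$.*

*Proof.* Let $F$ be the family of heavy sets. Let $\mathcal G$ consist of the typical $Y'$ with $\sum_{X\in F}\ell_X(Y')\le4|F|$. Each $\ell_X$ has mean $1$ under $Q_i$, so Markov's inequality and Lemma 3.3 give $Q_i(\mathcal G)\ge1/2$.

Apply Talagrand's inequality with $t=\alpha\sigma/(8K)$. The exceptional event has probability at most $e^{-4N}$. A typical $Y$ has $|Y|\le4K^2\sigma^2$, so if it is not exceptional, some $Y'\in\mathcal G$ has $|Y\setminus Y'|\le\alpha\sigma^2/4$. By (5),

$$|Y\triangle Y'|=2|Y\setminus Y'|+|Y'|-|Y|\le\alpha\sigma^2.$$

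Lemma 3.4 and the bound $\bar\ell_X\le e^{0.8h}$ now give

$$\sum_{X\in F}\bar\ell_X(Y)\le4e^{h/20}|F|+e^{0.85h}.$$

This is trivially true for atypical $Y$ as well. Average over $R$. The exceptional inputs contribute at most $e^{-N}e^{1.8h}\le1$. By the definition of heaviness,

$$\sum_{X\in F}\Lambda_R(X)\le\frac12\sum_{X\in F}\Lambda_R(X)+e^{0.85h}+1,$$

and the claim follows. □

**Theorem 3.6.** *Suppose a deterministic protocol exchanges at most $N$ bits, and its transcript determines a $k$-set $S\subset U$. Then with high probability $|S\cap X|\le k/10$.*

*Proof.* View the protocol as a binary tree. The inputs reaching a node $\tau$ form a rectangle $R_1\times R_2$, and we discard empty rectangles. Put $Q(\tau)=Q_1(R_1)Q_2(R_2)$. These numbers sum to at most $1$ over the nodes of any one depth, and also over the leaves.

By Lemma 3.3, we may restrict to the event $\mathcal E$ that $\bar\ell_X(Y_1)$ and $\bar\ell_X(Y_2)$ are both nonzero. The inputs are independent given $X$. So the probability that $\mathcal E$ holds, the hidden set is a given $X$, and the protocol reaches $\tau$ is

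$$e^{-h}Q(\tau)\Lambda_{R_1}(X)\Lambda_{R_2}(X). \tag{7}$$

There are three cases.

*The final rectangle has a side with $Q_i(R_i)<e^{-3N}$.* There are at most $2^N$ leaves, and $\Lambda_{R}\le e^{0.8h}$ always. By (7), this case has probability at most $2^Ne^{-3N}e^{1.6h}\le e^{-N}$. In the remaining cases, Lemma 3.5 applies at every node visited.

*At some node visited, $X$ is heavy for one of the sides.* Consider the first such node. It is not the root, where $\Lambda\le1$. Only one side changed in the last step, so $X$ is not heavy for the other side. Summing (7) over such $X$ and over the nodes of a fixed depth gives at most

$$e^{-h}\cdot4e^{0.85h}\cdot8e^{0.05h}=32e^{-0.1h}.$$

There are at most $N\le k^2$ depths to consider.

*The set $X$ is never heavy, and $|S\cap X|>k/10$.* A fixed $S$ has this property for at most $19$ members of $\mathcal X$, since twenty would give $k\ge2k-190k/j$ by (2). Summing (7) over the leaves gives at most $19\cdot64e^{-0.9h}$.

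All three bounds tend to zero. □

## 4. Reduction of the planted problem to the Cheeger cut problem

In this section we place $U$ between two large clusters, so that a near-optimal cut must choose a dense $k$-subset of $U$. Fix $\Gamma\ge4$ and a large even $n$. Put $\gamma=8\Gamma$ and $k=\lfloor n/(\gamma K)\rfloor$, so that $n/(2\gamma)\le|U|\le n/\gamma$.

Suppose $U$ carries a graph with integer weights and weighted degrees $\deg(v)\le\Delta$, where $\Delta$ is a positive integer. Let $\tilde w(S)$ be its total weight inside $S$, and put $a=2\gamma\Delta$. Build a graph on $V=A\cup B\cup U$ as follows.

1. Take $|A|=n/2-k$ and $|B|=n/2-|U|+k$.
2. Put an expander on each of $A$ and $B$, with its weights multiplied by $6a$.
3. Join each $v\in U$ to a vertex of $A$ with weight $a+\deg(v)$, and to a vertex of $B$ with weight $a$. Use different endpoints for different $v$.

For $S\subset U$, the degree terms cancel and give

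$$\mathrm{Cut}(A\cup S)=a|U|+2\tilde w(U)-2\tilde w(S)\in\big[a|U|,\,2a|U|\big]. \tag{8}$$

If $|S|=k$, then $A\cup S$ is a bisection, and

$$2\Delta=a/\gamma\le\mathcal C(A\cup S)\le4a/\gamma. \tag{9}$$

**Lemma 4.1.** *There is a rule, independent of the weights, that turns each cut $T$ into a $k$-set $S\subset U$ with the following property. If $\lambda\in[2\Delta,a]$ and $\mathcal C(T)<\lambda$, then $\mathcal C(A\cup S)<\lambda$.*

*Proof.* The quantity $\Phi(T)=\mathrm{Cut}(T)-\lambda\min(|T|,|T^c|)$ is negative. We modify $T$ without increasing it.

If $T$ splits $A$, move the smaller part $I$ across. This saves at least $3a|I|$ inside the expander. It costs at most $2a|I|$ on edges to $U$, and at most $\lambda|I|\le a|I|$ in the balance term. Do the same for $B$.

If $A$ and $B$ were now on the same side, the other side would be a set $I\subset U$ with $\mathrm{Cut}(I)\ge2a|I|$, and $\Phi$ would be nonnegative. So one side is $A\cup S$ with $S\subset U$, and the smaller side has size $n/2-\big||S|-k\big|$. Add or remove vertices of $U$ in a fixed order until $|S|=k$. By (8), each step raises the cut by at most $2\Delta\le\lambda$, and it enlarges the smaller side by one.

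For cuts on which this procedure leaves $A$ and $B$ together, the rule returns an arbitrary $k$-set. □

**Lemma 4.2.** *The graph is $\Gamma$-clustered, and $d_{\max}\le\kappa\gamma\,\mathcal C_*$.*

*Proof.* The graph is connected, and $d_{\max}\le(6d_0+2)a=\kappa a/2$. By (9) and Lemma 4.1 with $\lambda=2\Delta$, we have $a/\gamma\le\mathcal C_*\le a/(2\Gamma)$. It remains to show $\lambda_3\ge a/2$.

Delete the edges inside $U$ and those between $U$ and $B$. This does not increase any eigenvalue, and it leaves two components. The component $B$ has spectral gap at least $6a$. For $f$ on $A\cup U$, let $\bar f$ be its mean on $A$, and let $v'$ be the neighbor of $v\in U$ in $A$. Then

$$\sum_{A\cup U}(f-\bar f)^2\le3\sum_A(f-\bar f)^2+2\sum_{v\in U}(f(v)-f(v'))^2\le\frac2a\sum_{\{u,v\}}W_{uv}(f(u)-f(v))^2,$$

where the last sum is over the remaining edges of this component. So its gap is at least $a/2$. □

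**Theorem 4.3.** *For every $\Gamma\ge4$ there are $c,\epsilon_0>0$ such that the following holds for all even $n$ and $n^{-1/2}\le\epsilon\le\epsilon_0$. Consider the task of finding a set $T$ with $\mathcal C(T)\le(1+\epsilon)\mathcal C_*$, with probability at least $1/10$, on every $\Gamma$-clustered graph with $n$ vertices and integer weights at most $n$.*

1. *For a suitable fixed division of the pairs, every randomized two-party protocol for this task exchanges at least $cn/\epsilon^2$ bits in the worst case, whatever the number of rounds.*
2. *Every randomized algorithm for this task that accesses the graph by edge sweeps of precision $b$ makes at least $c/(b\epsilon^2)$ sweeps in the worst case.*

*Proof.* Let $\omega=\lfloor c_1/\epsilon\rfloor$. We choose $c_1$ small in terms of $\Gamma$, and then $\epsilon_0$ small enough that $\omega$ and $k$ are as large as needed. Since $\rho=O(\omega^2/k)$ and $\omega^2\le c_1^2n$, a small $c_1$ ensures $\rho\le1/100$. Give the players the inputs of Section 3.2.

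Given $X$, the expected degrees in $Y_i$ are at most $2\rho Kk\le d$, where $d=C_1\omega^2$ for an absolute integer $C_1\ge D_0$. Each player deletes their edges at vertices where their own degree exceeds $2d$. A degree $x$ has mean and variance at most $d$, and $x>2d$ implies $x\le2(x-\mathbb Ex)^2/d$. So at most $4Kk$ edges are deleted in expectation. With probability at least $1-80K\mu\ge0.99$, at most $k/(20\mu)$ are deleted.

Let $\tilde w$ be given by $\omega J$ plus the surviving edges. Its degrees are at most $\Delta=5d$. Build the graph above. It is always $\Gamma$-clustered, and its weights are $O(\gamma\omega^2)$, hence at most $n$ for small $c_1$. Bob owns the pairs in $P_2$ and Alice owns all the others. Bob first sends his degrees, so that Alice knows the weights between $U$ and $A$.

The players now run the supposed protocol. The one who obtains $T$ applies Lemma 4.1 and announces $S$. The two extra messages take $O(k\log\omega)\le N/2$ bits.

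Suppose the protocol succeeds. Take $\lambda=(1+2\epsilon)\mathcal C(A\cup X)$, which lies in $[2\Delta,a]$ by (9) and exceeds $\mathcal C(T)$. Lemma 4.1 and (8) give

$$\tilde w(X)-\tilde w(S)<2\epsilon a|U|=20\epsilon\gamma C_1\omega^2Kk\le\frac k{20\mu},$$

provided $c_1\le1/(400\beta\gamma C_1K)$. If at most $k/(20\mu)$ edges were deleted, it follows that $w(S)\ge w(X)-k/(10\mu)$. By Lemma 3.2, we have $|S\cap X|>k/10$ with probability at least $0.09-o(1)$.

Fix the random bits so as to preserve this probability. By Theorem 3.6, the players must exchange more than $N$ bits in all. The original protocol therefore uses more than $N/2=\Omega(k\omega^2)=\Omega(n/\epsilon^2)$ bits.

For the second claim, the players simulate a sweep by exchanging their partial sums at every vertex. This takes $O(nb)$ bits. □

The same bound holds for the relaxed energies.

**Corollary 4.4.** *For every $\Gamma\ge4$ there are $c',\epsilon_1>0$ such that the following holds for even $n$ and $n^{-1/2}\le\epsilon\le\epsilon_1$. Let $1\le p\le1+\epsilon$. An algorithm that finds $f$ with $\mathcal H_p(f)\le(1+\epsilon)\min\mathcal H_p$, with probability at least $1/10$ on each graph of Theorem 4.3, makes at least $c'/(b\epsilon^2)-1$ sweeps in the worst case.*

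*Proof.* We follow the thresholding argument of (Bühler & Hein, 2009). Shift $f$ to have median zero and let $g=\mathrm{sign}(f)|f|^p$. Then

$$|g(u)-g(v)|\le p\,|f(u)-f(v)|\max(|f(u)|,|f(v)|)^{p-1},$$

so Hölder's inequality gives $\mathcal H_1(g)\le p\,d_{\max}^{1-1/p}\mathcal H_p(f)^{1/p}$. The numerator and denominator of $\mathcal H_1(g)$ are the integrals of $\mathrm{Cut}(T)$ and $\min(|T|,|T^c|)$ over the threshold sets $T$ of $g$. Hence some threshold set of $f$ has $\mathcal C(T)\le\mathcal H_1(g)$.

Testing an indicator function shows $\min\mathcal H_p\le2^{p-1}\mathcal C_*$. On the graphs we constructed, Lemma 4.2 then gives

$$\mathcal C(T)/\mathcal C_*\le(1+\epsilon)^2(2\kappa\gamma)^{\epsilon}\le1+C_2\epsilon,$$

where $C_2\ge1$ depends only on $\Gamma$. One more sweep evaluates all threshold cuts: sort the vertices by $f$, take $\psi_{uv}(x)=\pm x$ according to the order of $u$ and $v$, and form prefix sums. The proof of Theorem 4.3 uses only the constructed graphs, so it applies with $C_2\epsilon$ in place of $\epsilon$. □

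**Remark 1.** *Taking $\epsilon=n^{-1/2}$ shows that an exact Cheeger cut needs $\Omega(n^2)$ bits and $\Omega(n/b)$ sweeps. The proof of Theorem 4.3 only compares $T$ with the bisection $A\cup X$, so the theorem also holds for $(1+\epsilon)$-approximate minimum bisection. By the usual simulation, a streaming algorithm for either search problem with $r$ passes needs $\Omega(n/(r\epsilon^2))$ bits of memory, in the same range of $n$ and $\epsilon$.*

## 5. Conclusions

We have shown that a good cut and a large spectral gap, which make the power method converge geometrically, cannot do the same for the total variation ratio in the worst case. For methods built from edge sweeps of bounded precision, the cost of relative accuracy $\epsilon$ is $\epsilon^{-2}$ up to logarithmic factors, down to $\epsilon=n^{-1/2}$. No choice of initialization, splitting or penalty parameters can lower this exponent.

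The result concerns high accuracy. Its constants are very small, its graphs are synthetic, and it leaves room for fast methods at a fixed approximation factor. The matching upper bound uses exhaustive search, so it settles the number of sweeps and not the running time. Our proof also uses the fact that the algorithm must produce a cut. We do not know whether estimating the number $\mathcal C_*$ is equally expensive.

## References

Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. On sketching quadratic forms. In *ITCS*, 2016.

Bachrach, N., Censor-Hillel, K., Dory, M., Efron, Y., Leitersdorf, D., and Paz, A. Hardness of distributed optimization. In *PODC*, 2019.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

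Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

Bresson, X., Laurent, T., Uminsky, D., and von Brecht, J. H. Convergence and energy landscape for Cheeger cut clustering. In *NIPS*, 2012.

Bühler, T. and Hein, M. Spectral clustering based on the graph p-Laplacian. In *ICML*, 2009.

Hein, M. and Bühler, T. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In *NIPS*, 2010.

Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

Kapralov, M., Lee, Y. T., Musco, C., Musco, C., and Sidford, A. Single pass spectral sparsification in dynamic streams. arXiv:1407.1289, 2014.

Liu, Y. P., Nguyen, H.-A., Singer, N. G., and Woodruff, D. P. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814, 2026.

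OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

Rashtchian, C., Woodruff, D. P., Ye, P., and Zhu, H. Average-case communication complexity of statistical problems. arXiv:2107.01335, 2021.

Raz, R. A time-space lower bound for a large class of learning problems. In *FOCS*, 2017.

Subag, E. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.

Szlam, A. and Bresson, X. Total variation and Cheeger cuts. In *ICML*, 2010.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
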